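# Zeroth-Order Training with Sublinearly Many Evaluations: Zero-Variance Extrapolation and the Quasianalytic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-point gradient estimators have variance proportional to the dimension $d$, and finding a minimizer from function values takes $\Omega(d)$ evaluations. We show that this cost is not needed to reproduce what the trained model computes. For analytic objectives, a fixed signed combination of $O(\log(1/\epsilon))$ zeroth-order runs predicts any analytic output of the exactly trained model to accuracy $\epsilon$. The runs use only $\log^2(1/\epsilon)\,d^{1-\Omega(1/\log(1/\epsilon))}$ evaluations in total, up to a constant factor. The result covers stochastic strongly convex minimization and finite-horizon nonconvex training. It needs no sparsity or low-rank structure, and if an effective dimension is available, it replaces $d$. We prove that the form of the exponent is optimal and that signed weights and adaptivity are both necessary. Finally, we determine how much smoothness is required: a Denjoy–Carleman class admits $o(d)$ evaluations at every fixed accuracy if and only if it is quasianalytic.

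## 1 Introduction

*Zeroth-order optimization (ZOO)* trains a model from loss values alone. It is used when derivatives are hidden, as in black-box attacks (Chen et al., 2017), and when backpropagation does not fit in memory, as in language model fine-tuning (Malladi et al., 2023).

We consider the stochastic objective

$$f(x):=\mathbb E_{\xi\sim\Xi}f(x;\xi),\qquad x\in\mathbb R^d, \tag{1}$$

and the two-point estimator with batch size $b$,

$$\hat\nabla f(x):=\frac1b\sum_{i=1}^b y_iv_i,\qquad y_i:=\frac{f(x+\mu v_i;\xi_i)-f(x;\xi_i)}{\mu}. \tag{2}$$

Its variance is of order $d/b$, which puts a factor $d$ into the standard complexity bounds (Ghadimi & Lan, 2013; Nesterov & Spokoiny, 2017). Ma & Huang (2025) asked which perturbations with $\mathbb Evv^\top=\delta I_d$ minimize this variance. They identified fixed-length and directionally aligned perturbations, and both families keep the factor $d$. Structural assumptions replace $d$ by an effective dimension, but the bounds remain linear in that quantity. Linear dependence is also known to be necessary (Duchi et al., 2015; Dorn et al., 2026).

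These lower bounds concern methods that return a parameter vector. The user of a trained model usually needs its outputs, such as logits on test inputs or a validation loss. This raises our first question:

> *Q1: Can the estimator's variance be removed from the outputs of the trained model, using fewer evaluations than the dimension?*

**Contribution 1**: It can, for all analytic objectives with dimension-free derivative bounds. Let $x^\star$ be the result of training with exact gradients. We construct points $X^{(0)},\dots,X^{(K)}$, with $K=O(\log(1/\epsilon))$, such that every analytic output $h$ satisfies

$$\sum_{j=0}^K w_j\,h(X^{(j)})\approx h(x^\star)$$

to accuracy $\epsilon$. The real weights $w_j$ are fixed in advance, and $h$ need not be known during training. With $r\le d$ denoting the effective dimension, the construction uses

$$O\big(\log^2(1/\epsilon)\;r^{\,1-c/\log(1/\epsilon)}\big)$$

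evaluations (Theorem 3.3). At fixed accuracy and large $d$, this is polynomially fewer than a single finite-difference gradient needs. The method makes the noise of the estimator Gaussian with a prescribed variance and treats the scale $\delta$ as an extrapolation variable.

> *Q2: For which objectives is such a saving possible, and how large can it be?*

**Contribution 2**: Suppose the $k$-th derivatives are bounded by $A^kM_k$. We prove that $o(d)$ evaluations suffice at every fixed accuracy if and only if

$$\sum_{k\ge1}M_{k-1}/M_k=\infty .$$

This is the Denjoy–Carleman condition for quasianalyticity. When it holds, the saving is polynomial in $d$. For analytic objectives the complexity is $d^{1-\Theta(1/\log(1/\epsilon))}$ (Corollary 4.2). The same statements hold for estimating the minimum value.

**Contribution 3**: We show that two features of the method are unavoidable. Single models and ordinary averages of models need $\Omega(d)$ evaluations. Perturbations chosen without feedback need $d^{\Omega(\log(1/\epsilon))}$.

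### 1.1 Paper Structure

Section 2 separates the error of the two-point estimator into Gaussian noise and a small remainder. Section 3 presents the extrapolation method and its guarantee. Section 4 gives the lower bounds. Appendix A discusses earlier work, and Appendices B–D contain the proofs.

## 2 The Structure of Two-Point Estimation Noise

We place the initial point at the origin and write $\|\cdot\|$ for the Euclidean norm.

**Assumption 2.1** (Effective Dimension). *There are a seminorm $\|\cdot\|_\circ\le\|\cdot\|$ and a number $r\in[1,d]$ such that $\mathbb E\|v\|_\circ^2\le r$ for $v\sim\mathcal N(0,I_d)$. We write $\mathcal B:=\{x:\|x\|_\circ\le R\}$.*

One may always take the Euclidean norm and $r=d$. Our algorithms use $r$ but do not need to know the seminorm.

**Assumption 2.2** (Individual Losses). *Each $\nabla f(\cdot;\xi)$ is $L$-Lipschitz, and $\|\nabla f(x;\xi)\|\le G$ for $x\in\mathcal B$.*

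With Gaussian perturbations, the observed differences $y=(y_1,\dots,y_b)$ reveal how much isotropic noise Eq. (2) contains. We can therefore raise this noise to a level of our choice.

---

**Algorithm 1:** The padded two-point estimator

**Input:** A point $x$, a scale $\delta\in[0,1/2]$, a noise level $\rho>0$, and $b$, $\mu$

1. Draw independent $\xi_i\sim\Xi$ and $v_i\sim\mathcal N(0,I_d)$, and compute $y$ and $\hat\nabla f(x)$ by Eq. (2).
2. Set $\sigma=(1-\delta)\rho/\sqrt r$ and $\hat\sigma=\min\{\delta\|y\|/b,\ \sigma/2\}$.
3. Draw an independent $\gamma\sim\mathcal N(0,I_d)$.

**Output:** $\tilde\nabla_\delta f(x):=\delta\hat\nabla f(x)+\sqrt{\sigma^2-\hat\sigma^2}\,\gamma$

---

**Theorem 2.3.** *Suppose Assumptions 2.1 and 2.2 hold. Let $x\in\mathcal B$, $\delta\in[0,1/2]$, $0<\mu\le1/(Ld^2)$, and $b\ge64G^2\delta^2r/\rho^2$. On an extended probability space there are $\Gamma\sim\mathcal N(0,I_d)$ and a vector $e$ with $\mathbb E\|e\|^2\le(2+\rho)^2/r$ such that, with probability at least $1-e^{-b/2}$,*

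$$\tilde\nabla_\delta f(x)=\delta\nabla f(x)+(1-\delta)\frac{\rho}{\sqrt r}\,\Gamma+e. \tag{3}$$

*Proof.* Resampling the component of $v_i$ along $\nabla f(x;\xi_i)$ makes the perturbation independent of the directional derivative. The resulting correction has mean $\nabla f(x)$ and dimension-free variance. See Appendix B. □

*Remark.* The first two terms of Eq. (3) make sense for every $\delta\in[0,1]$. At $\delta=1$ they equal the exact gradient. At small $\delta$ they can be simulated with $O(1+\delta^2r)$ evaluations. We will train at small $\delta$ and extrapolate to $\delta=1$.

## 3 Zero-Variance Extrapolation

### 3.1 Objectives, Targets, and Observables

A *weight sequence* is $M_k=k!\,m_k$, where $(m_k)$ is positive and log-convex, $m_0=m_1=1$, and $M_{k+1}\le C_0^kM_k$ for some $C_0$ and all $k\ge1$. It is *quasianalytic* if $\sum_kM_{k-1}/M_k=\infty$. The standard examples are:

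- $m_k=1$, which describes analytic functions and is quasianalytic.
- $m_k=\prod_{i\le k}(1+\log i)^s$ with $s>0$, which is quasianalytic exactly when $s\le1$.
- $m_k=(k!)^s$ with $s>0$, which describes Gevrey functions and is not quasianalytic.

Fix $M$ and $A\ge1$. A map $\Phi$ from $\mathbb R^d$ to a Euclidean space is *regular* if it is smooth on $\mathcal B$ and

$$\|D^k\Phi(x)[u_1,\dots,u_k]\|\le A^kM_k\prod_{i=1}^k\|u_i\|_\circ\qquad(x\in\mathcal B,\ k\ge1).$$

An *observable* is a measurable regular function $h:\mathbb R^d\to\mathbb R$.

**Assumption 3.1** (Regularity). *The map $\nabla f$ is regular.*

Only the mean objective must be regular. Appendix E verifies the assumption for Gaussian-smoothed losses and tanh networks. We treat two targets $x^\star$.

**Target I (nonconvex training).** Here $x^\star=x_T$ for a first-order method

$$x_t=-\sum_{s<t}\eta_{t,s}\nabla f(x_s),\qquad 0\le t\le T, \tag{4}$$

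whose fixed coefficients satisfy $\sum_s|\eta_{t,s}|\le R/(3G)$. This form includes gradient descent, momentum methods, and weight decay.

**Target II (strongly convex minimization).** Here $f$ is convex, $\lambda>0$, $\|\nabla f(0)\|\le\lambda R/4$, and $x^\star$ minimizes $F:=f+\frac\lambda2\|\cdot\|^2$. Every $\lambda$-strongly convex function has such a decomposition. For this target we use gradient descent on $F$ with stepsize $\eta=1/(A+\lambda)$. This is Eq. (4) with $\eta_{t,s}=\eta(1-\eta\lambda)^{t-1-s}$.

**Definition 3.2.** *A finite random family of points $X^{(j)}$ with real weights $w_j$ is an $\epsilon$-accurate ensemble if, for every observable $h$,*

$$\mathbb E\min\Big\{1,\ \Big|\sum_jw_jh(X^{(j)})-h(x^\star)\Big|\Big\}\le\epsilon .$$

### 3.2 The Algorithm and Its Complexity

---

**Algorithm 2:** Zero-variance extrapolation

**Input:** Nodes $\delta_0,\dots,\delta_K\in[0,1/2]$, weights $w_0,\dots,w_K$, and $T,\rho,b,\mu$

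1. For each $j$, run Eq. (4) with $\nabla f$ replaced by fresh calls to $\tilde\nabla_{\delta_j}f$.
2. Let $X^{(j)}$ be the last iterate of run $j$.

**Output:** The ensemble $(w_j,X^{(j)})_{j=0}^K$

---

The complexity is governed by a one-dimensional quantity. Let

$$\mathcal U(B):=\{\psi\in C^\infty[0,1]:\ |\psi^{(k)}|\le B^kM_k\ \text{for all }k\ge1\}.$$

Define $K_M(\epsilon,B)$ as the least integer $K\ge0$ such that every $\psi\in\mathcal U(B)$ with $\psi(0)=\dots=\psi^{(K)}(0)=0$ has $|\psi(1)|\le\epsilon$. Set $K_M(\epsilon,B)=\infty$ if there is no such integer.

**Theorem 3.3.** *Suppose Assumptions 2.1, 2.2, and 3.1 hold, and let $\epsilon\in(0,1/2]$. There are constants $B,C$, depending only on $(A,G,R,T)$ for Target I and on $(A,G,R,\lambda)$ for Target II, for which the inputs of Algorithm 2 can be chosen as follows.*

*(a) If $M_k=k!$ and $r\ge\epsilon^{-C}$, it returns an $\epsilon$-accurate ensemble with $K\le C\log(1/\epsilon)$, using at most*

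$$C\log^2(1/\epsilon)\;r^{\,1-1/(C\log(1/\epsilon))}$$

*evaluations.*

*(b) If $M$ is quasianalytic, then $K:=\max\{2,K_M(\epsilon/8,B)\}$ is finite. For $r\ge C_\epsilon$, the algorithm returns an $\epsilon$-accurate ensemble using at most $C_\epsilon\,r^{1-1/K}$ evaluations. Here $C_\epsilon$ may also depend on $M$ and $\epsilon$.*

*The nodes and weights depend only on the listed parameters and on $M$, $\epsilon$, and $r$.*

*Proof.* Dropping $e$ from Eq. (3) defines an ideal run for every $\delta\in[0,1]$. Its mean output, conditional on a likely event, is a curve $\Psi\in\mathcal U(B)$ with $\Psi(1)=h(x_T)$. By Gaussian concentration, one actual run measures $\Psi(\delta)$ with error of order $r^{-1/2}$. Extrapolation of order $K$ from nodes of size $\tau$ multiplies this error by about $\tau^{-K}$. Hence $\tau\asymp r^{-1/(2K)}$ suffices, and $b\asymp\tau^2r\asymp r^{1-1/K}$. The full proof is in Appendix C. □

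Two points help to interpret the theorem.

(a) *No member is well trained.* Each run scales the gradient by a factor that tends to zero as $r$ grows. The information about $x^\star$ lies in small differences between the members' outputs. High dimension helps, because it makes these outputs nearly deterministic.

(b) *Minimum variance is not needed.* We use Gaussian perturbations, whose variance exceeds that of fixed-length ones, and then add more noise. What the method needs is to know the law of the noise.

**Corollary 3.4.** *With the number of evaluations in Theorem 3.3, the following hold.*

*(a) Suppose the model output $h(\cdot;\zeta)$ is an observable for every test input $\zeta$. Under any test distribution, the predictor $\zeta\mapsto\sum_jw_jh(X^{(j)};\zeta)$ has mean truncated error at most $\epsilon$ relative to $h(x^\star;\zeta)$.*

*(b) For Target II with the Euclidean norm, $K+1$ further exact evaluations of $F$ estimate $\min F$ within $3\epsilon$ with probability at least $2/3$, provided $\epsilon<1/3$.*

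*Proof.* Part (a) is Fubini's theorem. For (b), enlarge $A$ to $\max\{A+\lambda,G+\lambda R\}$, so that $F$ is an observable, and apply Markov's inequality. □

## 4 Optimality and the Quasianalytic Threshold

The lower bounds allow exact evaluations at arbitrary points of $\mathbb R^d$. They concern Target II with the Euclidean norm, $r=d\ge2$, and $(L,G,R,\lambda)=(2,15,12,1)$. We call a randomized algorithm *successful* if it performs one of the following two tasks on every instance:

- It returns an $\epsilon$-accurate ensemble, of any size.
- It estimates $\min F$ within $3\epsilon$ with probability at least $2/3$.

**Theorem 4.1.** *For every weight sequence $M$ there are constants $A$ and $C\ge1$ with the following property. Let $0<\epsilon\le1/(4C)$ and $K=K_M(C\epsilon,1)$, and let a successful algorithm use at most $n$ evaluations. Below, $c_\epsilon>0$ depends only on $M$ and $\epsilon$.*

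*(a) If $K<\infty$, then $n\ge c_\epsilon\,d^{1-1/(2K)}$.*

*(b) If $K<\infty$ and all evaluation points are chosen in advance, then $n\ge c_\epsilon\,d^{2K-2}$.*

*(c) If $M$ is not quasianalytic and $\epsilon$ is small enough in terms of $M$, then $n\ge d/7$.*

*(d) If the algorithm returns an ensemble whose weights are nonnegative and sum to one, then $n\ge(1-\epsilon)d-1$.*

*Moreover, $K\ge\log_2(1/(C\epsilon))-1$ for every $M$.*

*Proof.* We hide a change of the objective along a random direction. With $n$ evaluations, an algorithm reaches correlation only about $\sqrt{n/d}$ with that direction. The change vanishes to high order at correlation zero, so a small random polynomial conceals it. Outside quasianalytic classes, the change can vanish identically at small correlations. See Appendix D. □

**Corollary 4.2.** *Let $\mathsf Q_M(\epsilon,d)$ be the least number of evaluations needed for either task, with the parameters of Theorem 4.1.*

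*(a) For $M_k=k!$, each sufficiently small fixed $\epsilon$, and all sufficiently large $d$,*

$$\mathsf Q_M(\epsilon,d)=d^{\,1-\Theta(1/\log(1/\epsilon))}.$$

*(b) We have $\mathsf Q_M(\epsilon,d)=o(d)$ for every fixed $\epsilon>0$ if and only if $M$ is quasianalytic.*

This follows by combining Theorem 3.3, Corollary 3.4, and Theorem 4.1. The lower bounds also hold with an integer $r<d$ in place of $d$: let $f$ and the seminorm depend on the first $r$ coordinates only.

Each point evaluated by Algorithm 2 is a perturbation of the initial point along earlier gradient estimates. Such feedback is the idea behind the directional alignment of Ma & Huang (2025). Theorem 4.1(b) shows that, for our tasks, its benefit exceeds any fixed power of $d$ once $\epsilon$ is small enough.

## 5 Conclusion

The linear dimension factor in ZOO is needed to produce the trained parameters. For quasianalytic objectives it is not needed to produce the trained model's outputs, because the variance of two-point estimation can be extrapolated away. We determined the optimal form of the saving for analytic objectives and characterized the Denjoy–Carleman classes in which a saving exists.

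# Appendix

## A Related Works

**Dimension Dependence in ZOO.** The factor $d$ has been reduced by using sparse gradients (Qiu & Tong, 2024), directional hints (Ryabchenko et al., 2026), and decay of the Hessian spectrum (Malladi et al., 2023; Yue et al., 2023; arXiv:2612.06907). These methods return one parameter vector, so Theorem 4.1(d) applies to them when such structure is absent. Our guarantee has a different output and needs stronger smoothness. It is sublinear even when the Hessian is well conditioned.

**Sublinear Estimation.** The closest result we know is that of Kong & Valiant (2018). They estimate the best loss of a linear predictor from a sublinear number of labeled samples. For well-conditioned covariances, their exponent has the same form as ours. Their method estimates moments of the covariance and sees each sample in full. We use function values only, treat nonlinear objectives, and obtain a predictor as well as a loss estimate.

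**Extrapolation.** Adding noise and extrapolating to zero noise is the idea of SIMEX (Cook & Stefanski, 1994) and of zero-noise extrapolation for quantum circuits (Temme et al., 2017). Dieuleveut et al. (2020) apply Richardson extrapolation to the stepsize of SGD. Continuing analytically from an easy parameter value to a hard one underlies the interpolation method of Barvinok (2016). Our contribution is a path along which extrapolation reduces zeroth-order query complexity, together with lower bounds of matching form.

**Proof Tools.** Lemma C.1 is the usual composition estimate for Denjoy–Carleman classes. The duality step in Lemma C.4(b) is Smolyak's lemma from optimal recovery. Our hard instances use spiked tensors (Montanari & Richard, 2014) and a rotation argument of the kind used by Simchowitz et al. (2018).

## B Proof of Theorem 2.3

Write $g_i=\nabla f(x;\xi_i)=\|g_i\|u_i$, where $u_i$ is a unit vector. Put $z_i=\langle u_i,v_i\rangle$ and $y_i^0=\langle g_i,v_i\rangle=\|g_i\|z_i$. Draw independent $z_i'\sim\mathcal N(0,1)$ and set $\tilde v_i=v_i+(z_i'-z_i)u_i$.

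Conditionally on $(\xi_i,z_i)_{i\le b}$, the $\tilde v_i$ are independent standard Gaussian vectors and $y^0$ is fixed. Thus $\tilde\gamma:=\sum_iy_i^0\tilde v_i/\|y^0\|$ is conditionally standard Gaussian. If $y^0=0$, take $\tilde\gamma=\tilde v_1$. We have the identity

$$\frac1b\sum_iy_i^0v_i=\bar g+\frac{\|y^0\|}{b}\tilde\gamma,\qquad \bar g:=\frac1b\sum_iz_i(z_i-z_i')g_i .$$

Let $\sigma_0=\min\{\delta\|y^0\|/b,\sigma/2\}$, and define

$$\Gamma:=\sigma^{-1}\Big(\sigma_0\tilde\gamma+\sqrt{\sigma^2-\sigma_0^2}\,\gamma\Big),$$

$$e:=\delta\big(\bar g-\nabla f(x)\big)+\frac\delta b\sum_i(y_i-y_i^0)v_i+\Big(\sqrt{\sigma^2-\hat\sigma^2}-\sqrt{\sigma^2-\sigma_0^2}\Big)\gamma .$$

The same conditioning shows that $\Gamma\sim\mathcal N(0,I_d)$.

Eq. (3) holds whenever $\delta\|y^0\|/b\le\sigma/2$. With probability at least $1-e^{-b/2}$ we have $\|z\|\le2\sqrt b$. On this event,

$$\delta\|y^0\|/b\le2\delta G/\sqrt b\le\rho/(4\sqrt r)\le\sigma/2 .$$

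It remains to bound the three terms of $e$ in $L^2$.

- We have $\mathbb Ez_i(z_i-z_i')=1$ and $\mathbb Ez_i^2(z_i-z_i')^2=4$, and $(z_i,z_i')$ is independent of $g_i$. The first term is therefore at most $2\delta G/\sqrt b\le\rho/\sqrt r$.
- Smoothness gives $|y_i-y_i^0|\le L\mu\|v_i\|^2/2$. Since $\mathbb E\|v_i\|^6\le15d^3$, the second term is at most $L\mu d^{3/2}\le d^{-1/2}$.
- The map $s\mapsto\sqrt{\sigma^2-s^2}$ is $1$-Lipschitz on $[0,\sigma/2]$, and $|\hat\sigma-\sigma_0|\le\frac{L\mu}{4b}\sum_i\|v_i\|^2$. As $\gamma$ is independent, the third term is also at most $L\mu d^{3/2}\le d^{-1/2}$.

Since $r\le d$, the sum is at most $(2+\rho)/\sqrt r$. □

## C Analysis of Zero-Variance Extrapolation

Constants in this appendix have the dependence stated in Theorem 3.3. In particular, for Target II they do not depend on $T$.

### C.1 Proof of Theorem 3.3

For Target II, strong convexity gives $\|x^\star\|\le R/4$. The gradient step on $F$ is a $(1-\eta\lambda)$-contraction on $\mathcal B$, and $\mathcal B$ contains the Euclidean ball of radius $R/4$ about $x^\star$. Observables are $A$-Lipschitz on $\mathcal B$. We can therefore choose $T\le C\log(1/\epsilon)$ so that $|h(x_T)-h(x^\star)|\le\epsilon/4$ for every observable. For Target I this error is zero.

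Take $\rho$ and $B$ from Lemma C.3. Take nodes in $[0,2\tau]$ and weights from Lemma C.4, with $K$ and $\tau$ chosen below. Set

$$b=\lceil256G^2\tau^2r/\rho^2\rceil,\qquad \mu=1/(Ld^2).$$

Theorem 2.3 then applies at every node, and the algorithm makes $2(K+1)Tb$ evaluations. By Lemma C.3, the truncated error for an observable $h$ is at most

$$\frac\epsilon4+\Big|\sum_jw_j\Psi(\delta_j)-\Psi(1)\Big|+C\|w\|_1\sqrt{T/r}+(K+1)T\big(e^{-b/2}+C/r\big). \tag{5}$$

*Part (a).* Choose $K=\lceil C'\log(1/\epsilon)\rceil\ge2$, with $C'$ large enough that Lemma C.4(a) bounds the second term by $\epsilon/4$. Put $\tau=C''r^{-1/(2K)}$. The third term is at most $C\sqrt T(2e/C'')^K$, which is at most $\epsilon/4$ for a large constant $C''$.

Now $b\asymp r^{1-1/K}\ge\sqrt r$. If $r$ exceeds a sufficiently large power of $1/\epsilon$, then $\tau\le\tau_0$ and the last term is at most $\epsilon/4$. This gives the stated accuracy and number of evaluations.

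*Part (b).* Lemma C.4(c) shows that $K$ is finite. By Lemma C.4(b), the second term is at most $\epsilon/8+C_\epsilon\tau$, and the third is at most $C_\epsilon\tau^{-K}r^{-1/2}$. Take $\tau=C_\epsilon'r^{-1/(2K)}$, with $C_\epsilon'$ large enough that the third term is at most $\epsilon/4$.

As $r\to\infty$ we have $\tau\to0$ and $b\asymp r^{1-1/K}\to\infty$. For large $r$, every term of Eq. (5) is thus at most $\epsilon/4$. □

### C.2 Supporting Lemmas

**Lemma C.1** (Composition). *Suppose that $\|D^j\Phi\|\le\alpha_jM_j$ and $\|D^iZ\|\le a_iM_i$ for $i,j\ge1$, in compatible multilinear norms at the relevant points. In Faà di Bruno's formula for $D^k(\Phi\circ Z)$, the terms containing $D^j\Phi$ have total norm at most*

$$M_k\,\alpha_j\sum_{k_1+\dots+k_j=k,\ k_i\ge1}a_{k_1}\cdots a_{k_j}.$$

*Proof.* Counting set partitions bounds these terms by $k!\,\alpha_j\sum m_j\prod_im_{k_i}a_{k_i}$. The sequence $i\mapsto m_{i+1}$ is log-convex and equals $1$ at $i=0$, so it is supermultiplicative. Since $(j-1)+\sum_i(k_i-1)=k-1$, we get $m_j\prod_im_{k_i}\le m_k$. □

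Let $\Lambda=R/(3G)$ for Target I and $\Lambda=1/\lambda$ for Target II. In both cases $\sum_s|\eta_{t,s}|\le\Lambda$.

**Lemma C.2** (Stability). *Let each $H_s$ be an average of matrices $\delta\nabla^2f(y)$ with $y\in\mathcal B$ and $\delta\in[0,1]$. If*

$$u_t=-\sum_{s<t}\eta_{t,s}(H_su_s+e_s)$$

*on an initial segment of $\{0,\dots,T\}$, then $\|u_t\|\le S\max_{s<t}\|e_s\|$ on that segment. Here $S=\Lambda T(1+A\Lambda)^T$ for Target I and $S=1/\lambda$ for Target II.*

*Proof.* Let $E$ bound the relevant $\|e_s\|$, and note that $\|H_s\|\le A$. For Target I, $U_t:=\max_{s\le t}\|u_s\|$ satisfies $U_t\le(1+A\Lambda)U_{t-1}+\Lambda E$, with $U_0=0$. For Target II, $u_{t+1}=((1-\eta\lambda)I-\eta H_t)u_t-\eta e_t$ and $0\preceq H_t\preceq AI$. Hence $\|u_{t+1}\|\le(1-\eta\lambda)\|u_t\|+\eta E$. Summing these recursions proves the claim. □

**Lemma C.3** (Each Run Samples a Smooth Curve). *There are constants $\rho>0$ and $B,C\ge1$ with the following property. For each observable $h$ there is $\Psi\in\mathcal U(B)$ with $\Psi(1)=h(x_T)$. For any run $(X_t)$ of Algorithm 2 with $\delta,b,\mu$ as in Theorem 2.3, there is an event $\mathcal E$ such that*

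$$\mathbb P(\mathcal E^c)\le T\big(e^{-b/2}+C/r\big),\qquad \mathbb E\big[\mathbf 1_{\mathcal E}\,|h(X_T)-\Psi(\delta)|\big]\le C\sqrt{T/r}.$$

*Proof.* Let $R_0=R/6$ for Target I and $R_0=\min\{R/6,\lambda R/(12A)\}$ for Target II. Set $\rho=R_0/(2\Lambda)$.

*Step 1: the ideal run.* Let $\Gamma=(\Gamma_0,\dots,\Gamma_{T-1})$ consist of independent standard Gaussian vectors. For $\delta\in[0,1]$, define

$$Y_t(\delta)=-\sum_{s<t}\eta_{t,s}\Big(\delta\nabla f(Y_s(\delta))+(1-\delta)\frac\rho{\sqrt r}\Gamma_s\Big).$$

Then $Y_t(1)=x_t$. Write $Y_t=p_t+(1-\delta)n_t$, where

$$p_t=-\delta\sum_{s<t}\eta_{t,s}\nabla f(Y_s),\qquad n_t=-\frac\rho{\sqrt r}\sum_{s<t}\eta_{t,s}\Gamma_s .$$

Let $\mathcal C=\{\Gamma:\max_s\|\Gamma_s\|_\circ\le2\sqrt r\}$. The seminorm is $1$-Lipschitz and has mean at most $\sqrt r$, so Gaussian concentration gives $\mathbb P(\Gamma\notin\mathcal C)\le Te^{-r/2}$. On $\mathcal C$ we have $\|n_t\|_\circ\le R_0$.

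We claim that on $\mathcal C$ we have $\|p_t\|\le R/3$, and hence $\|Y_t\|_\circ\le R/2$. Suppose this holds before time $t$. For Target I, $\|p_t\|\le\Lambda G=R/3$. For Target II, write

$$\delta\nabla f(Y_s)=H_sp_s+\delta\nabla f((1-\delta)n_s)$$

with $H_s$ as in Lemma C.2. The last term has norm at most $\lambda R/4+AR_0\le\lambda R/3$. Lemma C.2 now gives the claim.

*Step 2: smoothness in $\delta$.* Fix $\Gamma\in\mathcal C$. Equip $\mathbb R\times\mathbb R^d$ with the seminorm $\max\{|\cdot|,\|\cdot\|_\circ\}$. Put $Z_t(\delta)=(\delta,Y_t(\delta))$ and $\Phi(\delta,y)=\delta\nabla f(y)$. For $j\ge2$,

$$\|D^j\Phi\|\le A^jM_j+jA^{j-1}M_{j-1}\le(2A)^jM_j .$$

At a fixed $\delta$, let $a_kM_k$ be the largest seminorm of $Z_t^{(k)}$ over $t\le T$. Differentiating the definition of $p_t$ gives

$$p_t^{(k)}=-\sum_{s<t}\eta_{t,s}\big(\delta\nabla^2f(Y_s)\,p_s^{(k)}+e_{s,k}\big).$$

For $k=1$ we have $e_{s,1}=\nabla f(Y_s)-\delta\nabla^2f(Y_s)n_s$. Lemma C.2 gives

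$$a_1\le\bar a:=1+R_0+S(G+AR_0).$$

For $k\ge2$ we have $Z_s^{(k)}=(0,p_s^{(k)})$, and $e_{s,k}$ consists of the terms of $(\Phi\circ Z_s)^{(k)}$ with $j\ge2$. Lemmas C.1 and C.2 give

$$a_k\le S\sum_{j\ge2}(2A)^j\sum_{k_1+\dots+k_j=k}a_{k_1}\cdots a_{k_j}.$$

Set $B=32\bar aA^2(1+S)$ and $V_N=\sum_{k=1}^Na_kB^{-k}$. Every $k_i$ above is less than $k$, so

$$V_N\le\bar a/B+S\sum_{j\ge2}(2AV_{N-1})^j .$$

If $V_{N-1}\le2\bar a/B$, the last term is at most $2S(4A\bar a/B)^2\le\bar a/B$. By induction, $V_N\le2\bar a/B$ for all $N$. Another application of Lemma C.1 yields

$$|(h\circ Y_T)^{(k)}|\le B^kM_k\sum_{j\ge1}(AV_k)^j\le B^kM_k .$$

These bounds are uniform over $\mathcal C$, which has positive probability. Thus $\Psi(\delta):=\mathbb E[h(Y_T(\delta))\mid\Gamma\in\mathcal C]$ belongs to $\mathcal U(B)$, and $\Psi(1)=h(x_T)$.

*Step 3: concentration.* Apply Lemma C.2 to the difference of two ideal runs with the same $\delta$. It shows that $\Gamma\mapsto h(Y_T(\delta))$ is $(AS\rho/\sqrt r)$-Lipschitz on $\mathcal C$. Extend this map to a function $\bar h$ on the whole space with the same Lipschitz constant. The conditional mean minimizes conditional squared error, so the Gaussian Poincaré inequality gives

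$$\mathbb E\big[\mathbf 1_{\mathcal C}(\bar h-\Psi(\delta))^2\big]\le\operatorname{Var}\bar h\le(AS\rho)^2/r .$$

*Step 4: the actual run.* At each time $t$ with $X_t\in\mathcal B$, apply Theorem 2.3 conditionally on the past to obtain $(\Gamma_t,e_t)$. At other times, take a fresh Gaussian $\Gamma_t$ and $e_t=0$. The $\Gamma_t$ are independent standard Gaussian vectors, and we use them to drive the ideal run.

Let $\mathcal E$ be the event that:

- $\Gamma\in\mathcal C$;
- Eq. (3) holds at every time with $X_t\in\mathcal B$;
- $S\max_t\|e_t\|\le R/2$.

A union bound and Markov's inequality give the stated bound on $\mathbb P(\mathcal E^c)$. On $\mathcal E$, as long as the earlier iterates lie in $\mathcal B$, the differences $u_t=X_t-Y_t$ satisfy the recursion of Lemma C.2. Hence $\|X_t-Y_t\|\le S\max_s\|e_s\|\le R/2$, and $X_t\in\mathcal B$ follows by induction.

Finally, $\mathbb E\max_s\|e_s\|\le(2+\rho)\sqrt{T/r}$. Since $h$ is $A$-Lipschitz on $\mathcal B$, combining this with Step 3 completes the proof. □

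**Lemma C.4** (Extrapolation). *Let $B\ge1$ and $K\ge1$. The error of a rule $(\delta_j,w_j)_{j=0}^K$ means $\sup_{\Psi\in\mathcal U(B)}|\sum_jw_j\Psi(\delta_j)-\Psi(1)|$.*

*(a) Let $M_k=k!$. There are $\tau_0\in(0,1/4]$, $\beta_0\in(0,1)$, and $C$, depending only on $B$, with the following property. For each $\tau\in(0,\tau_0]$, some rule with nodes in $[0,2\tau]$ has $\|w\|_1\le(2e/\tau)^K$ and error at most $C\beta_0^K$.*

*(b) Let $K\ge K_M(\epsilon,B)$. For each $\tau\in(0,1/4]$, some rule with nodes in $[0,\tau]$ has $\|w\|_1\le C'\tau^{-K}$ and error at most $\epsilon+C'\tau$. Here $C'$ does not depend on $\tau$.*

*(c) If $M$ is quasianalytic, then $K_M(\epsilon,B)<\infty$ for every $\epsilon>0$.*

*Proof.* (a) Let $\Omega$ be the open complex $1/(2B)$-neighborhood of $[0,1]$. Taylor expansion extends $\Psi$ holomorphically to $\Omega$, with $|\Psi-\Psi(0)|\le B+1$.

Let $\chi$ be the conformal map from the unit disk onto $\Omega$ with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry it is real and increasing on $(-1,1)$. The Schwarz lemma gives $|\chi(z)|\le2|z|$. Put $\beta=\chi^{-1}(1)$ and $\tau_0=\min\{\beta,(1-\beta)/2,1/4\}$. Define

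$$z_j=\frac{j\tau}K,\qquad \delta_j=\chi(z_j),\qquad w_j=\prod_{i\ne j}\frac{\beta-z_i}{z_j-z_i}.$$

Then $\sum_jw_j=1$ and $\|w\|_1\le(K/\tau)^K2^K/K!\le(2e/\tau)^K$. Apply Hermite's contour formula for the interpolation remainder to $\Psi\circ\chi-\Psi(0)$, on circles of radius tending to one. It bounds the error by

$$\frac{B+1}{1-\beta}\Big(\frac\beta{1-\tau}\Big)^{K+1}.$$

The claim follows with $\beta_0=2\beta/(1+\beta)$.

(b) Consider the space of smooth functions on which the seminorm $p(\psi)=\sup_{k\ge1}\|\psi^{(k)}\|_\infty/(B^kM_k)$ is finite. On the subspace where $\psi(0)=\dots=\psi^{(K)}(0)=0$, we have $|\psi(1)|\le\epsilon p(\psi)$. By Hahn–Banach, evaluation at $1$ extends from this subspace to a functional $\ell$ with $|\ell|\le\epsilon p$.

The functional $\psi(1)-\ell(\psi)$ vanishes on the subspace. It therefore equals $\sum_{k\le K}c_k\psi^{(k)}(0)$ for some $c_k$ independent of $\tau$. Replace each derivative by its forward difference quotient with step $\tau/K$. On $\mathcal U(B)$, this changes the $k$-th derivative by at most $\tau B^{k+1}M_{k+1}$. The coefficients of that quotient have total magnitude $(2K/\tau)^k$.

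(c) Otherwise, for every $K$ there is $\psi_K\in\mathcal U(B)$ with $|\psi_K(1)|>\epsilon$ whose derivatives of orders $0,\dots,K$ vanish at $0$. By Arzelà–Ascoli, a subsequence converges with all derivatives to some $\psi\in\mathcal U(B)$. All derivatives of $\psi$ vanish at $0$, and $|\psi(1)|\ge\epsilon$. Extend $\psi$ by zero to the left.

The Denjoy–Carleman theorem (Hörmander, 1990, Theorem 1.3.8) states the following. If $M$ is log-convex and $\sum_kM_{k-1}/M_k=\infty$, then a function on an interval with $|\psi^{(k)}|\le C^{k+1}M_k$ is zero whenever all its derivatives vanish at one point. This contradicts $|\psi(1)|\ge\epsilon$. □

## D Derivation of the Lower Bounds

### D.1 Proof of Theorem 4.1

The function $(s/2)^k$ lies in $\mathcal U(1)$, because its $j$-th derivative is at most $2^{-k}\binom kjj!\le M_j$. Hence $K_M(C\epsilon,1)\ge k$ whenever $2^{-k}>C\epsilon$. This proves the last claim of the theorem and shows that $K\ge1$.

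**The instances.** Let $\theta$ be uniform on the unit sphere. Define

$$q(x)=\frac1{1+\|x\|^2},\qquad \omega(x)=2q(x)x,\qquad \kappa(x)=\langle\theta,\omega(x)\rangle^2 .$$

Then $\|\omega\|\le1$, $0\le\kappa\le1$, and $\kappa(\theta)=1$. These maps extend to holomorphic maps on $\{x+iy:\|y\|<1/2\}$ that are bounded by an absolute constant. Cauchy's estimate on polydiscs bounds their $k$-th derivatives by $C_1^kk!$, for an absolute constant $C_1\ge1$. Set

$$c_0=\frac1{8(2C_1)^2M_2},\qquad C=\frac{54}{c_0},\qquad A=\max\{26,\,2C_1C_0\}.$$

We will choose a profile $\pi\in2\,\mathcal U(1)$ with $\pi(0)=0$ and $\pi(1)>C\epsilon$. The *signal* is $\varphi_1(x)=c_0\,q(x)\,\pi(\kappa(x))$. On $[0,1]^2$ with the maximum norm, the map $(s,t)\mapsto t\pi(s)$ has $j$-th derivative at most $2M_j+2jM_{j-1}\le4M_j$. Lemma C.1 therefore gives

$$\|D^k\varphi_1\|\le4c_0(2C_1)^kM_k\qquad(k\ge1). \tag{6}$$

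We will also choose a random *mask* $\varphi_0$, independent of $\theta$ and with rotation-invariant law. With probability at least $0.99$, it will satisfy the bound in Eq. (6), as well as $|\varphi_0|\le\epsilon$ and $\|\nabla\varphi_0\|\le\epsilon$. The two hypotheses are

$$F_i(x)=\|x-\theta\|^2+\varphi_0(x)-i\,\varphi_1(x),\qquad i\in\{0,1\}.$$

On the good event for the mask, $\varphi_0-i\varphi_1$ has gradient and Hessian of norm at most one. Thus $f_i=F_i-\frac12\|\cdot\|^2$ is convex and $2$-smooth, with $\|\nabla f_i(0)\|\le3$ and $\|\nabla f_i\|\le15$ on $\mathcal B$. Eq. (6) and $M_{k+1}\le C_0^kM_k$ show that $\nabla f_i$ is regular. Both hypotheses are therefore valid instances.

**Separation.** Put $\Delta=c_0\pi(1)/2$, so that $27\epsilon<\Delta\le1$. On the good event,

$$\min F_0\ge-\epsilon,\qquad \min F_1\le F_1(\theta)<-26\epsilon .$$

The norms of the minimizers also differ. Without the mask, $F_0$ is minimized at $\theta$, and by symmetry $F_1$ is minimized at some $t\theta$. The derivative of the unmasked $F_1$ along this axis equals $\Delta$ at $t=1$, and its second derivative lies in $[1,3]$. Hence $t\in[1-\Delta,1-\Delta/3]$. By strong convexity, the mask moves each minimizer by at most $\epsilon$. Consequently,

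$$\|x_0^\star\|^2\ge1-2\epsilon,\qquad \|x_1^\star\|^2<1-8\epsilon .$$

The function $\|x\|^2$ is an observable. By Markov's inequality, an $\epsilon$-accurate ensemble estimates $\|x^\star\|^2$ within $3\epsilon$ with probability at least $2/3$, without further evaluations. Either task thus gives a test between the hypotheses. The total variation distance between the two transcript laws must satisfy

$$\mathrm{TV}\ge2(2/3-0.01)-1>0.3. \tag{7}$$

Except in part (b), we may assume $n<d$. Write $\theta_{1:n}$ for the first $n$ coordinates of $\theta$, so that $\mathbb E\|\theta_{1:n}\|^2=n/d$.

**Part (a).** Take $\pi(s)=\sum_{j=K}^J\pi_js^j$ from Lemma D.2. Let $W_j$ be independent tensors of order $2j$ with independent standard Gaussian entries. Define

$$\varphi_0(x)=\frac\nu{\sqrt d}\,q(x)\sum_{j=K}^J\langle W_j,\omega(x)^{\otimes2j}\rangle .$$

A union bound over a $1/(4J)$-net of the sphere in each argument shows that, with probability $0.99$, all $W_j$ have multilinear norm at most $C_J\sqrt d$. On this event, the polynomial $d^{-1/2}\sum_j\langle W_j,y^{\otimes2j}\rangle$ and all its derivatives are bounded on the unit ball, uniformly in $d$. By Lemma C.1, some $\nu>0$ independent of $d$ gives the required bounds on the mask.

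The function $F_i$ is determined by $\theta$ and the tensors

$$T_j=\nu d^{-1/2}W_j-i\,c_0\pi_j\theta^{\otimes2j}.$$

By Lemma D.1, it suffices to compare the restrictions of $F_0$ and $F_1$ to the first $n$ coordinates. Given $\theta$, these restrictions depend only on the entries of $T_j$ with all indices at most $n$. These entries are independent Gaussians of variance $\nu^2/d$. Their mean vectors under the two hypotheses differ in norm by at most $c_0\sum_j|\pi_j|\,\|\theta_{1:n}\|^{2K}$.

The total variation distance between two such Gaussian laws is at most the distance between their means divided by the standard deviation. Also, $\|\theta_{1:n}\|^2\le10n/d$ with probability at least $0.9$. Hence

$$\mathrm{TV}\le0.1+C_\epsilon\sqrt d\,(10n/d)^K .$$

Together with Eq. (7), this gives $n\ge c_\epsilon d^{1-1/(2K)}$.

**Part (b).** Use the same instances, and condition on the evaluation points $x^1,\dots,x^n$. Let $\Pi_j$ project onto the span of the tensors $\omega(x^l)^{\otimes2j}$, $l\le n$. Given $\theta$, the answers depend only on the $\Pi_jT_j$. The Gaussian bound above gives

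$$\mathrm{TV}^2\le C_\epsilon\,d\sum_{j=K}^J\mathbb E\|\Pi_j\theta^{\otimes2j}\|^2 .$$

Let $\Sigma_j$ be the second moment matrix of $\theta^{\otimes2j}$, and let $\theta'$ be an independent copy of $\theta$. Then

$$\mathbb E\|\Pi_j\theta^{\otimes2j}\|^2=\operatorname{Tr}(\Pi_j\Sigma_j)\le\sqrt n\,\|\Sigma_j\|_F=\sqrt n\,\big(\mathbb E\langle\theta,\theta'\rangle^{4j}\big)^{1/2}\le C_J\sqrt n\,d^{-j}.$$

Thus $\mathrm{TV}^2\le C_\epsilon\sqrt n\,d^{1-K}$, and Eq. (7) gives $n\ge c_\epsilon d^{2K-2}$.

**Part (c).** Take $\varphi_0=0$, take $\pi$ from Lemma D.3, and let $\epsilon<\pi(1)/C$. If $\|\theta_{1:n}\|^2\le1/2$, then $\kappa\le1/2$ on the first $n$ coordinates, so the two restrictions coincide. Lemma D.1 and Markov's inequality give $\mathrm{TV}\le2n/d$. By Eq. (7), $n\ge d/7$.

**Part (d).** Take $F(x)=h(x)=\|x-\theta\|^2$, so that $h(x^\star)=0$. Treat $\bar X=\sum_jw_jX^{(j)}$ as one more evaluation point. Let $P$ project onto the $(n+1)$-dimensional subspace constructed in Lemma D.1. By convexity,

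$$\sum_jw_jh(X^{(j)})\ge\|\bar X-\theta\|^2\ge1-\|P\theta\|^2 .$$

The restriction of $F$ to this subspace determines $\|P\theta\|$. Lemma D.1 therefore gives $\mathbb E\|P\theta\|^2=(n+1)/d$. Hence $\epsilon\ge1-(n+1)/d$. □

### D.2 Supporting Lemmas

**Lemma D.1.** *Let $F$ be one of the random functions above, and let an algorithm make $n\le d$ adaptive evaluations. There are adaptively chosen orthonormal vectors $u_1,\dots,u_n$, whose span contains the evaluation points, with two properties. The function $s\mapsto F(\sum_ts_tu_t)$ has the law of the restriction of $F$ to the first $n$ coordinates. Together with the algorithm's seed, this function determines the transcript.*

*Proof.* Fix the seed. Construct $u_t$ by Gram–Schmidt from the $t$-th evaluation point, choosing a new direction by a fixed measurable rule if that point lies in the previous span. The transcript is then determined by the restriction to the span.

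The law of $F$ is rotation invariant. Suppose that a random orthogonal map $O$ sends the first $t-1$ coordinate vectors to $u_1,\dots,u_{t-1}$, and that $F\circ O$ has the law of $F$. Suppose also that $O$ is determined by the restriction of $F\circ O$ to those coordinates.

Conditionally on this restriction, the law of $F\circ O$ is invariant under orthogonal maps that fix the first $t-1$ coordinates. The vector $u_t$ is fixed under this conditioning. We may therefore choose such a map $O'$ so that $OO'$ sends the $t$-th coordinate vector to $u_t$, and $F\circ OO'$ still has the law of $F$. Induction on $t$ completes the proof. □

**Lemma D.2.** *If $1\le K=K_M(\epsilon',1)<\infty$, there is a polynomial $\pi(s)=\sum_{j=K}^J\pi_js^j$ in $2\,\mathcal U(1)$ with $\pi(1)>\epsilon'$.*

*Proof.* By minimality of $K$, there is $\psi\in\mathcal U(1)$ with $\psi^{(k)}(0)=0$ for $k<K$ and $\psi(1)>\epsilon'$. Let $\psi_J$ be its Bernstein polynomial of degree $J$.

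For $k\le J$, the derivative $\psi_J^{(k)}$ is $J!/(J-k)!$ times a convex combination of $k$-th forward differences of $\psi$ with step $1/J$. Hence $\|\psi_J^{(k)}\|_\infty\le\|\psi^{(k)}\|_\infty$, and $\psi_J^{(k)}(0)\to\psi^{(k)}(0)$ as $J\to\infty$. Also, $\psi_J(1)=\psi(1)$.

Delete the monomials of degree less than $K$ from $\psi_J$. Their coefficients tend to zero, so the remaining polynomial has the required properties for large $J$. □

**Lemma D.3.** *If $M$ is not quasianalytic, there is $\pi\in\mathcal U(1)$ that vanishes on $[0,1/2]$ and has $\pi(1)>0$.*

*Proof.* We use Theorem 1.3.5 of Hörmander (1990). For every positive, nonincreasing, summable sequence $(\ell_j)_{j\ge0}$, it provides a smooth $u$ supported in $[0,\sum_j\ell_j]$ with $\int u=1$ and $|u^{(k)}|\le2^k/(\ell_0\cdots\ell_k)$.

Take $\ell_j=\min\{\ell,2M_j/M_{j+1}\}$, with $\ell>0$ so small that $\sum_j\ell_j\le1/2$. Only finitely many terms are truncated, so $|u^{(k)}|\le C'M_{k+1}$ for a constant $C'$. The function $\pi(s)=\frac1{C'}\int_{-\infty}^{s-1/2}u$ has the required properties. □

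## E Examples of Regular Objectives

**Gaussian Smoothing.** Let $f(x;\xi)=\ell(x+s\xi)$, where $s>0$, $\xi\sim\mathcal N(0,I_d)$, and $\ell$ is $G$-Lipschitz with Lipschitz gradient. Differentiate the Gaussian density along $k$ unit vectors. This multiplies it by $s^{-k}$ times a Hermite polynomial of $L^2$ norm at most $\sqrt{k!}$. Hence $\|D^k\nabla f\|\le G\sqrt{k!}/s^k$. Assumption 3.1 holds with $M_k=k!$, the Euclidean norm, and $A$ independent of $d$.

**Wide Networks.** Consider a tanh network of fixed depth with unit-norm inputs and a scalar output. Suppose its base weights have bounded spectral norms, and use the squared loss with bounded labels. Let $x$ collect the weight updates, and let $\|x\|_\circ$ be their largest spectral norm. Then $r$ is at most a constant times the largest layer width.

The hidden vectors are bounded on $\mathcal B$, and $(W,z)\mapsto Wz$ is bilinear with norm one. Coordinatewise tanh has $k$-th derivative of Euclidean multilinear norm at most $\|\tanh^{(k)}\|_\infty\le C^kk!$. By Lemma C.1, the outputs and the loss gradient are regular with $M_k=k!$ and width-independent $A$ and $G$. A smooth cutoff of the losses outside $\mathcal B$ gives a finite $L$, which affects only the choice of $\mu$.

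## F Limitations

First, the method does not return an approximate minimizer, and Theorem 4.1(d) shows that no sublinear method can. Its guarantee holds for each observable chosen independently of the algorithm's randomness, not for all observables simultaneously.

Second, our constants deteriorate rapidly with $A$, with $1/\lambda$, and, in the nonconvex case, with $T$. The weights can have total magnitude of order $\sqrt r$, so the members' outputs must be computed accurately. We have not run experiments and make no claim of a practical speedup.

Finally, for analytic objectives the upper and lower bounds differ in the constant multiplying $1/\log(1/\epsilon)$. For other quasianalytic classes, they involve $K_M$ at different arguments. We have not determined the exact exponent for a given accuracy and given class constants.
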